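# Sharp limits on the spectral gap of two-image phase retrieval for Gaussian perturbations of a known signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of two diversities can enlarge the spectral gap $1-\sigma_2^2$, which governs the local convergence of projection methods for phase retrieval. The data are two noiseless images of $n$ pixels, with no oversampling or a priori constraint. The signal is a known field of norm at most $\sqrt n$ plus a complex white Gaussian perturbation of size $\varepsilon$ per pixel. If $\varepsilon\sqrt{\ln n}\to\tau$, then every pair of unitary diversities chosen independently of the perturbation satisfies $\sigma_2^2\ge(1+\min\{\tau,1\})/2-o(1)$ in probability. For a known field of norm $\sqrt n$, the bound is attained by unitary diversities, and by explicit phase masks if the field is a point source. For a uniformly random signal, every pair has a gap of order at most $n^{-2/3}$ in probability.

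## 1 Introduction

*Phase retrieval* asks for a complex signal from measurements of its modulus. In wavefront sensing these are a few images of one field, each recorded after a known modification called a *diversity* [9]. A signal with $n$ complex entries has $2n-1$ real parameters up to a global phase, so at least two images of $n$ pixels are needed.

Since the work of Gerchberg and Saxton [7], such problems have commonly been solved by projection methods. Chen and Fannjiang [5] related the local convergence of the Douglas–Rachford (DR) algorithm to the second singular value $\sigma_2$ of the linearized measurement map. Li and Zhou [13] extended their approach to relaxed averaged alternating reflections. Thao, Soloviev and Verhaegen [19] extended it to the DRAP algorithm of [18], which here interpolates between alternating projection (AP) and DR. They also gave a convergence criterion based on metric subregularity. They left open how to choose two diversities that secure it, through transversality or some weaker property.

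Transversality itself holds for no choice (Remark 1). The inequality $\sigma_2<1$ is an adequate substitute, but it does not quantify speed. We therefore ask how large the *spectral gap* $1-\sigma_2^2$ can be made. The answer depends on how well the signal is known when the diversities are chosen.

The closest earlier results come from quantum estimation, where the gap is the least ratio of classical to quantum Fisher information. The gap never exceeds $1/2$, and Li et al. [14] constructed two bases attaining this value at one prescribed signal. At the other extreme, the recent bounds of Xiao, Yang and Zhu [20, 21] are stated for the least favourable of all signals. In the projection literature, Elser [6] modelled the linearized projections by random matrices, and Barnett et al. [3] showed that transversality often fails under support constraints. We know of no earlier determination of the best gap for a signal that is known only approximately.

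Our main contribution is such a determination for two noiseless images. Let the signal be $x_0+\varepsilon g$, where $x_0$ is known, $\|x_0\|^2=n$, and $g$ is a standard complex Gaussian vector. If $\varepsilon\sqrt{\ln n}\to\tau$, then the best limiting gap over all pairs of unitary diversities chosen independently of $g$ is
$$
\tfrac12\max\{1-\tau,\,0\}.
$$
The bound for all diversities is Theorem 2. It needs no incoherence or genericity assumption. Theorem 3 attains it with explicit phase masks when $x_0$ is a point source, and a unitary change of variables covers every other $x_0$. For $\tau>1$, and for a uniformly random signal, the gap of every pair is polynomially small in $n$ (Theorem 1). These results also give the best local rate of DRAP over the diversities and the relaxation parameter (Corollary 1).

Section 2 sets up the model, and Section 3 expresses the rate of DRAP through $\sigma_2$. Section 4 proves the lower bounds on $\sigma_2$. Section 5 contains the constructions.

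**Mathematical notation.** The imaginary unit is $\mathrm j$, and $|\cdot|$ and division act entrywise. We regard $\mathbb C^n$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}(u^*v)$. Subspaces, dimensions and orthogonality refer to this structure. The projector onto $H$ is $P_H$, and $e_k$ are the coordinate vectors. A standard complex Gaussian vector has independent entries of density $\pi^{-1}e^{-|z|^2}$. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability. Positive constants $c,C$ may change between occurrences.

## 2 Problem formulation

### 2.1 Phase retrieval

Let $n\ge2$, let $F$ be the unitary discrete Fourier transform, and let $D_1,\dots,D_m$ be unitary $n\times n$ matrices. As in [19], put
$$
U_d=FD_d,\qquad M=\frac1{\sqrt m}\begin{pmatrix}U_1\\ \vdots\\ U_m\end{pmatrix}.
$$
The task is to recover $\hat x$ from $|M\hat x|^2$. We call the $D_d$ *diversities*, and *phase masks* when $D_d=\operatorname{diag}(e^{\mathrm j\phi_d})$ with $\phi_d$ real.

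A signal $x$ is *regular* if $Mx$ has no zero entry. In that case let
$$
Y=\operatorname{diag}(Mx/|Mx|),\qquad L=Y^*M.
$$
Let $1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{2n}$ be the singular values of the real-linear map $h\mapsto\operatorname{Im}(Lh)$. These are the singular values used in [19, Theorem 1]. Since $L$ is an isometry,
$$
\|\operatorname{Im}(Lh)\|^2=\tfrac12\|h\|^2-\tfrac12\operatorname{Re}\sum_i(Lh)_i^2. \tag{1}
$$
By the min–max principle, $\sigma_2^2$ is at most the maximum of (1) over the unit vectors of any real hyperplane.

### 2.2 Signal model

We assume throughout that
$$
\hat x=x_0+\varepsilon g,\qquad \|x_0\|^2\le n,\qquad \varepsilon>0, \tag{2}
$$
where $g$ is standard complex Gaussian. The quantities $x_0$, $\varepsilon$ and $D_d$ are deterministic and may depend on $n$ and on each other. Thus $x_0$ is the nominal field for which the instrument is designed, and $\varepsilon g$ is the unknown part of the signal. It is not measurement noise.

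The signal $\hat x$ is almost surely regular, and $\sigma_2$ is evaluated there. The case $x_0=0$ describes a signal with uniformly random direction. In asymptotic statements involving $\tau$, we assume that
$$
\varepsilon\sqrt{\ln n}\to\tau\in[0,\infty],\qquad\text{and write }\bar\tau:=\min\{\tau,1\}. \tag{3}
$$

### 2.3 Two images

Let $m=2$. The change of variable $x\mapsto U_1x$ preserves the form of (2), so we may take $U_1=I$ and $U_2=U$. For regular $x$, define
$$
X=\operatorname{diag}(x/|x|),\qquad Z=\operatorname{diag}(Ux/|Ux|),\qquad V=Z^*UX,
$$
$$
I_1h=\operatorname{Im}(X^*h),\qquad I_2h=\operatorname{Im}(Z^*Uh).
$$
The matrix $V$ is unitary and $V|x|=|Ux|$. Hence the real matrix $\operatorname{Im}V$ annihilates $|x|$. Let $\omega(x)$ be its second smallest singular value.

**Lemma 1 (gap and test vectors).** *At every regular $x$,*
$$
2\sigma_2^2-1=\sqrt{1-\omega^2},\qquad\text{and hence}\qquad 1-\sigma_2^2\le\omega^2/2. \tag{4}
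$$
*Moreover, for all $h\in\mathbb C^n$,*
$$
\omega\,\operatorname{dist}(h,\mathbb Rx)\le\|I_1h\|+2\|I_2h\|. \tag{5}
$$

*Proof.* The numbers $\sigma_k^2$ are the eigenvalues of
$$
\operatorname{Re}(LL^*)=\frac12\begin{pmatrix}I&\operatorname{Re}V^T\\ \operatorname{Re}V&I\end{pmatrix}.
$$
They equal $(1\pm c_k)/2$, where $c_k$ are the singular values of $\operatorname{Re}V$. The identity $\operatorname{Re}V^T\operatorname{Re}V+\operatorname{Im}V^T\operatorname{Im}V=I$ now gives (4).

Write $X^*h=a+\mathrm jb$ with $a,b$ real. Then $b=I_1h$ and $I_2h=(\operatorname{Im}V)a+(\operatorname{Re}V)b$. Consequently,
$$
\omega\big(\operatorname{dist}(h,\mathbb Rx)-\|b\|\big)\le\|(\operatorname{Im}V)a\|\le\|I_2h\|+\|b\|.
$$
This is (5) with the images interchanged. Interchanging them replaces $V$ by $V^*$ and does not change $\omega$. ∎

**Remark 1 (transversality).** The sets $\Omega_d=\{x:|U_dx|=|U_d\hat x|\}$ both lie on the sphere of radius $\|\hat x\|$. The vectors $\pm\hat x$ are therefore normal to both, and no diversities make $\{\Omega_1,\Omega_2\}$ transversal at $\hat x\ne0$. At a regular point, the normal spaces are $\ker I_1$ and $\ker I_2$. The number $\omega$ is the sine of the least angle between them after $\hat x$ is factored out.

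## 3 Projection algorithms

Let $m=2$, $\hat y=M\hat x$, $A=M\mathbb C^n$ and $B=\{y:|y|=|\hat y|\}$. The DRAP operator is
$$
T_\lambda=P_A\big((1+\lambda)P_B-\lambda\operatorname{Id}\big)-\lambda(P_B-\operatorname{Id}),\qquad \lambda\in[0,1].
$$
Its linearization is analyzed by the usual method of principal angles; compare [4, 15]. We claim no novelty for this calculation.

The derivative of $P_B$ at $\hat y$ is the projector $Q$ onto $\mathrm jY\mathbb R^{2n}$. Thus
$$
T_\lambda'(\hat y)=P_AQ+\lambda(\operatorname{Id}-P_A)(\operatorname{Id}-Q).
$$
The principal angles $\theta_k$ between the ranges of $P_A$ and $Q$ have cosines $\sigma_k$. In a suitable orthonormal basis, the derivative consists of the $2n$ blocks
$$
\cos\theta_k\begin{pmatrix}\cos\theta_k&\sin\theta_k\\-\lambda\sin\theta_k&\lambda\cos\theta_k\end{pmatrix},
$$
whose characteristic polynomials are
$$
\mathcal P_k(z)=z^2-(1+\lambda)\sigma_k^2z+\lambda\sigma_k^2.
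$$

The first block has eigenvalues $1$ and $\lambda$. They belong to the global phase and to a direction annihilated by $M^*$. We define the *local rate* $\varrho(\lambda)$ as the largest modulus of a root of $\mathcal P_2,\dots,\mathcal P_{2n}$. In particular, $\varrho(0)=\sigma_2^2$ for AP and $\varrho(1)=\sigma_2$ for DR.

For $\lambda<1$, the map induced by $T_\lambda$ modulo the global phase has a derivative of spectral radius $\max\{\lambda,\varrho(\lambda)\}$. When this number is below one, it is the exact worst-case R-linear convergence factor of that map [17, 10.1.4].

Also, $\mathcal P_k(1)=1-\sigma_k^2$. If $\sigma_2<1$ and $\lambda<1$, the kernel of $T_\lambda'(\hat y)-\operatorname{Id}$ is therefore exactly the tangent line to the circle of solutions $e^{\mathrm j\theta}\hat y$. This gives the metric subregularity required in [19, Theorem 2].

**Proposition 1 (best relaxation).** *Let $\nu=\sqrt{1-\sigma_2^2}$. Then $\min_{\lambda\in[0,1]}\varrho(\lambda)=1-\nu$, and the minimum is attained at $\lambda_*=(1-\nu)/(1+\nu)$.*

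*Proof.* For $\lambda\le\lambda_*$ we have
$$
\mathcal P_2(1-\nu)=\nu(1-\nu)\big(\lambda(1+\nu)-(1-\nu)\big)\le0,
$$
so $\mathcal P_2$ has a real root at least $1-\nu$. For $\lambda\ge\lambda_*$, the product of its roots is $\lambda(1-\nu^2)\ge(1-\nu)^2$.

At $\lambda_*$ we have $4\lambda_*/(1+\lambda_*)^2=\sigma_2^2$. Every $\mathcal P_k$ with $k\ge2$ then has nonpositive discriminant, and its roots have modulus $\sigma_k\sqrt{\lambda_*}\le1-\nu$. ∎

## 4 Analysis of the spectral gap

In this section $m=2$ and the diversities are arbitrary unitary matrices. We use the coordinates of Section 2.3.

### 4.1 A result from winding numbers

The first bound applies when many pixels are likely to be nearly dark. Put
$$
f(u)=\frac{e^{-u}}{1+u},\qquad \Lambda=\max_{d=1,2}\sum_{k=1}^nf\big(|(U_dx_0)_k|^2/\varepsilon^2\big).
$$
Since $f$ is convex and decreasing, $\Lambda\ge nf(\varepsilon^{-2})$. If $x_0=0$, then $\Lambda=n$.

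The proof below uses the winding number of a squared determinant, as in Arnold's description of the Maslov index [1]. Its conversion into an integral inequality is in the spirit of magnetic Hardy inequalities [12].

**Theorem 1 (polynomial loss of the gap).** *There is an absolute constant $C$ such that, under (2), every pair of diversities satisfies*
$$
\mathbb P\big(\omega(\hat x)>t\big)\le C(\Lambda t^3)^{-1/4},\qquad 0<t\le1.
$$
*Consequently, $1-\sigma_2^2=O_P(\Lambda^{-2/3})$. This is $O_P(n^{-2/3})$ if $x_0=0$. Under (3) with $\tau>1$, we have $\Lambda\ge n^{1-1/\tau^2-o(1)}$.*

*Proof.* By symmetry, suppose that the first image attains $\Lambda$. We may assume $\Lambda t^3\ge16$. Set
$$
K=(\Lambda/t)^{1/4}\ge2,\qquad r^2=K/\Lambda\le1,
$$
so that $(Kt)^{-1}=K^2r^2=(\Lambda t^3)^{-1/4}$.

As $\omega$ is scale invariant, we work with $x=\mu+g$, where $\mu=x_0/\varepsilon$. Write $y=Ux$ and
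$$
y_l^k=y_l-U_{lk}x_k.
$$
The variable $y_l^k$ is independent of $x_k$ and is complex Gaussian with variance $1-|U_{lk}|^2$.

We use the following bound for a circular complex Gaussian $\zeta$ with mean $a$ and variance $v$, where $|a|^2+v>0$:
$$
\mathbb P(|\zeta|\le u)\le8u^2/\mathbb E|\zeta|^2. \tag{6}
$$
If $v\ge|a|^2$, the probability is at most $u^2/v$. If $v<|a|^2$, the bound is trivial for $u\ge|a|/2$. For smaller $u$, the probability is at most $u^2v^{-1}e^{-|a|^2/(4v)}\le4u^2/(e|a|^2)$.

*Step 1: isolated pixels.* Call $k$ *isolated* if $\mathbb E|y_l^k|^2<K^{-2}$ for some $l$. Then $1-|U_{lk}|^2<K^{-2}$, and $|\operatorname{Im}V_{lk}|\le|y_l^k|/|x_k|$. Since $\mathbb E|x_k|^{-1}\le2$, we obtain
$$
\mathbb E\|(\operatorname{Im}V)e_k\|\le3/K.
$$
If two indices are isolated, testing $\operatorname{Im}V$ on their span gives $\mathbb E\omega\le6/K$. Markov's inequality then proves the claim. Otherwise we discard the isolated index, if there is one. From now on $k$ ranges over the remaining indices.

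*Step 2: dark pixels.* Put $r_k=r/\sqrt{1+|\mu_k|^2}$. On the disc $|x_k|\le r_k$, the density of $x_k$ is within a factor $e^3$ of $\pi^{-1}e^{-|\mu_k|^2}$. Hence
$$
N_0=\#\{k:|x_k|\le r_k\}
$$
is a sum of independent indicators with $cK\le\mathbb EN_0\le CK$.

Let $c_{lk}=1/2$ if $|U_{lk}|^2>1/2$, and let $c_{lk}=1/K$ otherwise. The first case occurs at most once in each row and each column. Define
$$
\mathcal D_k=\big\{|x_k|\le r_k,\ \ |U_{lk}x_k|<c_{lk}|y_l^k|\ \text{ for all }l\big\},\qquad N_1=\sum_k\mathbf 1_{\mathcal D_k}.
$$
Condition on $x_k$ with $|x_k|\le r_k$. The indices $l$ with $|U_{lk}|^2\le1/2$ have total failure probability at most $\sum_l2K^2r^2|U_{lk}|^2\le2K^2r^2$. By (6), the remaining index, if any, has failure probability at most $32K^2r^2$.

Thus $\mathbb E(N_0-N_1)\le34K^2r^2\,\mathbb EN_0$. Chebyshev's and Markov's inequalities give
$$
\mathbb P(N_1\le\mathbb EN_0/4)\le C/K+CK^2r^2. \tag{7}
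$$

*Step 3: winding.* The event $\mathcal D_k$ is invariant under rotation of $x_k$ with the other coordinates fixed. We claim that $\omega$ vanishes somewhere on every such circle of regular signals in $\mathcal D_k$.

Along the circle, $x_k$ winds once around zero and no $y_l$ winds around zero. So the determinant of the unitary matrix $W=V^TV$ has winding number two. On the other hand,
$$
W-I=2\mathrm jV^T\operatorname{Im}V.
$$
If $\omega>0$ on the whole circle, then $1$ is always a simple eigenvalue of $W$. The sum of the arguments in $(0,2\pi)$ of the other eigenvalues is then a continuous argument of $\det W$, a contradiction.

*Step 4: integration.* Let $\partial_k$ denote differentiation with respect to $\arg x_k$. The function $\omega$ is locally Lipschitz. By Step 3, on each of the above circles it is bounded by the integral of $|\partial_k\omega|$. The density varies by at most a factor $e^6$ on the circle, so
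$$
\mathbb E[\omega\mathbf 1_{\mathcal D_k}]\le2\pi e^6\,\mathbb E\big[|\partial_k\omega|\mathbf 1_{\mathcal D_k}\big]. \tag{8}
$$

Changing the arguments of the entries of $x$ by at most $a$, and those of $y$ by at most $b$, changes $V$ by at most $a+b$ in norm. It therefore changes $\omega$ by at most $a+b$. At a point of differentiability, rotate all the coordinates $k$ for which $\mathcal D_k$ holds, each with the sign of $\partial_k\omega$. This gives
$$
\sum_k|\partial_k\omega|\mathbf 1_{\mathcal D_k}\le1+\max_l\sum_k\mathbf 1_{\mathcal D_k}\frac{|U_{lk}x_k|}{|y_l|}\le2+\frac{2N_1}{K},
$$
because the quotient is at most $2c_{lk}$ on $\mathcal D_k$.

Summing (8) yields $\mathbb E[\omega N_1]\le C$. Together with (7), this gives
$$
\mathbb P(\omega>t)\le C/(Kt)+CK^2r^2,
$$
which is the stated bound. The consequences follow from (4) and the bounds on $\Lambda$. ∎

### 4.2 A result from a change of measure

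For $\tau<1$ there need not be any dark pixel. We instead construct many orthogonal displacements of length below $\tau$, each of which brings $\omega$ down to about $\sqrt{1-\tau^2}$. We then show that the Gaussian perturbation cannot avoid them all.

Number the pixels of the two images by $i=1,\dots,2n$, and write $z[i]$ for the $i$th entry of $(z,Uz)$. For nonzero $a,b\in\mathbb C$ and $w\in\mathbb Rb$, we have
$$
\frac{|\operatorname{Im}(\bar aw)|}{|a|}\le\frac{|w|\,|a-b|}{\max\{|a|,|b|\}}, \tag{9}
$$
because $|\operatorname{Im}(\bar ab)|\le\min\{|a|,|b|\}\,|a-b|$.

**Lemma 2 (unfavourable displacements).** *Fix $0<t<\tau\le1$ and $\gamma>0$. Let $\varepsilon\to0$ and $\|x_0\|^2\le n$. Suppose that for each $n$ there is a regular vector $\tilde x$ such that all the vectors $x^k:=\tilde x-t^2\tilde x_ke_k$ are regular and*
$$
\omega(\tilde x)\ge\gamma,\qquad \|\tilde x-x_0\|^2\le2\varepsilon^2n,\qquad \sum_{i:\,|\tilde x[i]|<\tau/3}|\tilde x[i]|^{-2}\le n^{0.99}. \tag{10}
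$$
*Then there are a constant $t_1<\tau$ and, for large $n$, mutually orthogonal vectors $w_1,\dots,w_R$, with $R=\lfloor n/\ln n\rfloor$ and $\|w_r\|\le t_1$, such that*
$$
\omega(x_0+w_r+\varepsilon g)\le\sqrt{1-t^2}+o_P(1)\qquad\text{uniformly in }r.
$$

*Proof.* Constants may depend on $t,\tau,\gamma$, and all estimates are uniform in $k$ and $r$. Define the exceptional pixels by
$$
\mathcal E=\big\{i:|\tilde x[i]|<\tau/3\ \text{ or }\ |(\tilde x-x_0)[i]|>\sqrt\varepsilon\big\}.
$$
By (10), $|\mathcal E|\le n^{0.99}+4\varepsilon n=o(n)$. It follows that $cn\le\|\tilde x\|^2\le(1+o(1))n$.

Choose $\kappa>1$ and $\delta>0$ with $t_1:=\kappa t+\delta<\tau$. The set
$$
\mathcal K=\{k\le n:k\notin\mathcal E,\ |\tilde x_k|\le\kappa\}
$$
has at least $cn$ elements.

*Step 1: a test vector.* Fix $k\in\mathcal K$, and put $\rho=|\tilde x_k|$ and $u^k=\tilde x_ke_k/\rho$. In this step, evaluate $I_1,I_2$ at $x^k$. The space
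$$
\{h:I_2h=0,\ h\perp x^k\}
$$
has dimension $n-1$. Since
$$
\langle|x^k|,I_1h\rangle=\operatorname{Im}\big((x^k)^*h\big)=\langle|Ux^k|,I_2h\rangle,
$$
$I_1$ maps it into the orthogonal complement of $|x^k|$ in $\mathbb R^n$, which also has dimension $n-1$.

The space therefore contains a unit vector $h=h^k$ for which $I_1h$ is a multiple, possibly zero, of the projection of $e_k$ onto that complement. This projection differs from $e_k$ by at most $\kappa/\|x^k\|$. Hence
$$
I_2h=0,\qquad I_1h=\alpha e_k+O(n^{-1/2}),\qquad |\alpha|\le2, \tag{11}
$$
with the error measured in the Euclidean norm. Choose the sign of $h$ so that $\langle h,u^k\rangle\ge0$.

For $i\ne k$, let $h_i^\circ$ be the projection of $h[i]$ onto the line $\mathbb Rx^k[i]$. By (11),
$$
\sum_{i\ne k}|h[i]-h_i^\circ|^2=O(1/n). \tag{12}
$$

*Step 2: a displacement.* Put $q=1-t^2$ and $s_0=\rho t\sqrt q$. For $s\in[s_0,s_0+\delta]\subset[0,1]$, define
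$$
v^k=-t^2\rho u^k+sh,\qquad\text{so that}\qquad \tilde x+v^k=x^k+sh.
$$
The sign choice gives $\|v^k\|\le\sqrt{t^4\rho^2+s_0^2}+\delta=t\rho+\delta\le t_1$.

Set $b_k=x^k_k+sh_k$, and set $b_i=x^k[i]+sh_i^\circ$ for $i\ne k$. Write $h_k=\eta\tilde x_k/\rho$, where $|\eta|\le1$ and $\operatorname{Re}\eta\ge0$. Then $|b_k|\ge q\rho\ge q\tau/3$, and
$$
\frac{|\operatorname{Im}(\bar b_kh_k)|}{|b_k|}
=\frac{q\rho|\operatorname{Im}\eta|}{|q\rho+s\eta|}
\le\frac{q\rho|\operatorname{Im}\eta|}{\sqrt{q^2\rho^2+s_0^2(\operatorname{Im}\eta)^2}}
\le\frac{q\rho}{\sqrt{q^2\rho^2+s_0^2}}=\sqrt q. \tag{13}
$$

We now choose $s$ so that $b_i\ne0$ outside $\mathcal E$ and
$$
\sum_{i\notin\mathcal E,\ i\ne k}|h_i^\circ|^2/|b_i|^2\le C. \tag{14}
$$
For every admissible $s$, we have $|b_i-\tilde x[i]|\le|(x^k-\tilde x)[i]|+|h[i]|$. The squares of these upper bounds have bounded sum. Thus all but boundedly many pixels in (14) satisfy $|b_i|\ge\tau/6$ for every admissible $s$.

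For each remaining pixel with $h_i^\circ\ne0$, we have $|b_i|/|h_i^\circ|=|s-s_i|$ for a real number $s_i$. Choosing $s$ at distance at least $c$ from all these numbers proves (14). Pixels with $h_i^\circ=0$ have $b_i=x^k[i]\ne0$ and contribute nothing.

*Step 3: the test vectors are spread out.* We claim that every subspace $H\subset\mathbb C^n$ satisfies
$$
\sum_{k\in\mathcal K}\big(\|P_Hu^k\|^2+\|P_Hh^k\|^2\big)\le C\big(\dim H+n^{0.99}\big). \tag{15}
$$
The $u^k$ are orthonormal, so their contribution is at most $\dim H$.

For the $h^k$, let $\mathcal I=(I_1,I_2):\mathbb C^n\to\mathbb R^{2n}$ be evaluated at $\tilde x$. By (5) and (10), its kernel is $\mathbb R\tilde x$ and its pseudoinverse satisfies $\|\mathcal I^+\|\le3/\gamma$. Since $h^k\perp x^k$, we have $|\langle h^k,\tilde x\rangle|\le\kappa$. Therefore
$$
h^k=\mathcal I^+\mathcal Ih^k+O(n^{-1/2}).
$$
Put $a_i=\|P_H\mathcal I^+e_i\|$. Then $a_i\le C$ and $\sum_ia_i^2\le C\dim H$.

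The vectors $\tilde x$ and $x^k$ have the same phases in the first image, so the formula for $I_1h^k$ in (11) also holds at $\tilde x$. In the second image, $h^k[n+l]\in\mathbb Rx^k[n+l]$, and (9) gives
$$
|(\mathcal Ih^k)_{n+l}|\le\kappa\,|(Uh^k)_l|\,\frac{|U_{lk}|}{|\tilde x[n+l]|}.
$$
By the Cauchy–Schwarz inequality,
$$
\|P_Hh^k\|^2\le C\Big(a_k^2+\sum_l\frac{a_{n+l}^2|U_{lk}|^2}{|\tilde x[n+l]|^2}+\frac1n\Big).
$$
Sum over $k$, using $\sum_k|U_{lk}|^2\le1$. Splitting the sum over $l$ according to whether $|\tilde x[n+l]|<\tau/3$, and applying (10), proves (15).

*Step 4: selection.* Suppose that $w_1,\dots,w_{r-1}$ have been chosen. Let $H_r$ be spanned by these vectors, the planes $\mathbb Ce_i$ with $i\in\mathcal E$, $i\le n$, and the planes $\mathbb CU^*e_l$ with $n+l\in\mathcal E$. Then
$$
\dim H_r\le R+2|\mathcal E|=o(n).
$$
By (15), some $k=k_r\in\mathcal K$ satisfies $\|P_{H_r}u^k\|+\|P_{H_r}h^k\|=o(1)$. Put $w_r=v^k-P_{H_r}v^k$. This vector is orthogonal to its predecessors, and
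$$
\|w_r\|\le t_1,\qquad \|w_r-v^k\|=o(1),\qquad \sum_{i\in\mathcal E}|h^k[i]|^2=o(1). \tag{16}
$$

*Step 5: testing the perturbed signal.* Let $z=x_0+w_r+\varepsilon g$, $k=k_r$ and $h=h^k$. We have
$$
z-(x^k+sh)=(x_0-\tilde x)+(w_r-v^k)+\varepsilon g.
$$
By (12), (16) and the definition of $\mathcal E$,
$$
\max_{i\notin\mathcal E}\mathbb E|z[i]-b_i|^2=o(1).
$$
For $i\notin\mathcal E$, $i\ne k$, we have $h_i^\circ\in\mathbb Rb_i$. So (9) and (14) imply
$$
\mathbb E\sum_{i\notin\mathcal E,\ i\ne k}\frac{|\operatorname{Im}(\overline{z[i]}\,h_i^\circ)|^2}{|z[i]|^2}=o(1).
$$
By (12) and (16), replacing $h_i^\circ$ with $h[i]$ and including the exceptional pixels leaves this expectation $o(1)$. At pixel $k$, we have $z_k-b_k=o_P(1)$ and $|b_k|\ge c$, so (13) applies with an error $o_P(1)$.

Thus the maps $I_1,I_2$ evaluated at $z$ satisfy
$$
\|I_1h\|\le\sqrt q+o_P(1),\qquad \|I_2h\|=o_P(1).
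$$
Finally, $h\perp x^k$, $\|x^k\|\ge c\sqrt n$ and $\|z-x^k\|=o_P(\sqrt n)$. Hence $\operatorname{dist}(h,\mathbb Rz)=1-o_P(1)$, and (5) gives the conclusion. ∎

The remaining argument compares a Gaussian law with a mixture of its translates. This device is standard in sparse signal detection; see Ingster [10].

**Theorem 2 (lower bound for all diversities).** *Let $m=2$ and assume (2) and (3). For every sequence of pairs of unitary diversities,*
$$
\sigma_2^2\ge\frac{1+\bar\tau}{2}-o_P(1).
$$

*Proof.* The case $\tau=0$ follows from (4), and the case $\tau>1$ follows from Theorem 1. Let $0<\tau\le1$, so that $\varepsilon\to0$. If the assertion fails, then by (4) there are $t\in(0,\tau)$, $\gamma\in(0,1)$ and a subsequence along which
$$
\mathbb P\big(\omega(\hat x)>\sqrt{1-t^2}+\gamma\big)\ge\gamma. \tag{17}
$$
Theorem 1 shows that $\Lambda$ is bounded along this subsequence.

We first find a vector satisfying (10). Since $f(\tau^2/(4\varepsilon^2))=n^{-1/4+o(1)}$, at most $n^{1/4+o(1)}$ pixels have $|x_0[i]|\le\tau/2$.

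The density of every $\hat x[i]$ is at most $(\pi\varepsilon^2)^{-1}=n^{o(1)}$. If $|x_0[i]|>\tau/2$, then on the disc of radius $\tau/3$ the density is at most
$$
(\pi\varepsilon^2)^{-1}e^{-\tau^2/(36\varepsilon^2)}=n^{-1/36+o(1)}.
$$
Integrating $|z|^{-2}$ over an annulus gives
$$
\mathbb E\sum_i|\hat x[i]|^{-2}\,\mathbf 1\{n^{-1}\le|\hat x[i]|<\tau/3\}\le n^{35/36+o(1)}.
$$
Also, $\mathbb P(\min_i|\hat x[i]|<n^{-1})\le2/(n\varepsilon^2)\to0$.

The last two conditions in (10) therefore hold for $\hat x$ with probability tending to one. The regularity conditions of Lemma 2 hold almost surely. By (17), some realization $\tilde x$ satisfies all the hypotheses of the lemma. Fix it, and let $w_1,\dots,w_R$ be the resulting deterministic vectors.

The likelihood ratio of $x_0+w_r+\varepsilon g$ with respect to the law of $\hat x$, evaluated at $\hat x$, is
$$
\ell_r=\exp\big(2\langle g,w_r\rangle/\varepsilon-\|w_r\|^2/\varepsilon^2\big).
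$$
The $\ell_r$ are independent by orthogonality, and
$$
\mathbb E\ell_r=1,\qquad \mathbb E\ell_r^{1+a}=\exp\big(a(1+a)\|w_r\|^2/\varepsilon^2\big).
$$
Choose $a\in(0,1]$ with $(1+a)t_1^2<\tau^2$. The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum\xi_r|^p\le2\sum\mathbb E|\xi_r|^p$ for independent centred variables and $1\le p\le2$. It gives
$$
\mathbb E\Big|\frac1R\sum_r\ell_r-1\Big|^{1+a}\le CR^{-a}n^{a(1+a)t_1^2/\tau^2+o(1)}\to0.
$$

Hence the law of $\hat x$ differs by $o(1)$ in total variation from the average of the laws of $x_0+w_r+\varepsilon g$. By Lemma 2, the event in (17) has probability tending to zero under that average. This contradicts (17). ∎

## 5 Optimal diversities

### 5.1 A point source

Index the signal by the grid $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, where $n=n_1n_2$ and $n_1\ge n_2\ge1$, and let $F$ be its Fourier transform. We take $x_0=\sqrt n\,e_0$, whose image is uniformly bright. This is the situation of Zernike's phase contrast [22], in which the mask acts at the focus of a plane wave.

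For fixed $m\ge2$ and $d=1,\dots,m$, define phase masks by
$$
\phi_d(0)=\frac{\pi d}{m},\qquad \phi_d(k)=d\,(\ln n)\sin\frac{2\pi k_1}{n_1}\quad(k\ne0). \tag{18}
$$
The central phase shift makes the gap optimal at $x_0$, as in [14]. The odd sinusoidal term preserves this property and prevents large fluctuations in different images from acting together.

**Theorem 3 (explicit phase masks).** *Let $x_0=\sqrt n\,e_0$ and assume (2) and (3) with $\tau<\infty$. For every fixed $m\ge2$, the masks (18) satisfy*
$$
\sigma_2^2\le\frac12+\frac{\bar\tau}{m}+o_P(1).
$$

*Proof.* Put $\vartheta_d=e^{\mathrm j\pi d/m}$. Then
$$
U_d\hat x=\vartheta_d(\mathbf 1+\varepsilon g_d),
$$
where each $g_d=\bar\vartheta_dU_dg$ is standard complex Gaussian. The diagonal entries of $Y$ therefore satisfy
$$
|Y_{d,l}^2-\vartheta_d^2|\le2\min\{1,\varepsilon|g_{d,l}|\}.
$$
A union bound gives $\varepsilon\max_{d,l}|g_{d,l}|\le\tau+o_P(1)$.

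Since $F^TF$ is the reflection $k\mapsto-k$ and $\phi_d$ is odd away from zero,
$$
\sum_l(U_dh)_l^2=\vartheta_d^2h_0^2+\sum_{k\ne0}h_kh_{-k}.
$$
As $\sum_d\bar\vartheta_d^2=0$, it follows that
$$
\frac1m\sum_d\bar\vartheta_d^2\sum_l(U_dh)_l^2=h_0^2.
$$

Fix $\eta>0$. Let $\Pi_d$ be the coordinate projector onto $S_d=\{l:\varepsilon|g_{d,l}|>\eta\}$. Applying (1) on the hyperplane $\operatorname{Im}h_0=0$, where $h_0^2\ge0$, gives
$$
\sigma_2^2\le\frac12+\eta+\frac{\bar\tau+o_P(1)}m\max_{\|h\|=1}\sum_d\|\Pi_dU_dh\|^2. \tag{19}
$$
The maximum is the norm of the block matrix $(\Pi_dU_dU_e^*\Pi_e)_{d,e}$. It is at most
$$
1+(m-1)\max_{d\ne e}\|\Pi_dU_dU_e^*\Pi_e\|. \tag{20}
$$

Fix $d\ne e$ and put $G=U_dU_e^*=FD_dD_e^*F^*$ and $b=(d-e)\ln n$. The Fourier coefficients of $u\mapsto e^{\mathrm jb\sin u}$ are the Bessel values $J_q(b)$. Thus
$$
G_{ll'}=\mathbf 1\{l_2=l_2'\}\sum_{q\equiv l_1-l_1'\ (\mathrm{mod}\ n_1)}J_q(b)+O(1/n),
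$$
where the last term accounts for the central phase shift.

Parseval's identity gives $\sum_q(1+q^2)J_q(b)^2=1+b^2/2$. By Cauchy–Schwarz,
$$
\sum_q|J_q(b)|\le C\ln n,\qquad \sum_{|q|\ge n_1/2}|J_q(b)|\le Cn^{-1/4}\ln n.
$$
We also use the uniform bound $|J_q(b)|\le C|b|^{-1/3}$ [11]. The entries of $G$ are consequently bounded in modulus by $\beta:=C(\ln n)^{-1/3}$. Its absolute row and column sums are at most $C\ln n$.

Each set $S_d$ contains its indices independently with probability $p=e^{-\eta^2/\varepsilon^2}\le n^{-c}$. Let $(a_l)$ be the absolute values of one row or column of $G$, and define $\theta$ by $e^{\theta\beta}=p^{-1/2}$. For large $n$, convexity gives
$$
\mathbb E\exp\Big(\theta\sum_{l\in S_d}a_l\Big)\le\exp\Big(p\sum_l(e^{\theta a_l}-1)\Big)\le\exp\big(C\sqrt p\,(\ln n)/\beta\big)\le2.
$$
Therefore
$$
\mathbb P\Big(\sum_{l\in S_d}a_l>\eta\Big)\le2p^{\eta/(2\beta)}=o(1/n),
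$$
and the same holds for $S_e$.

With probability tending to one, all absolute row and column sums of $\Pi_dG\Pi_e$ are thus at most $\eta$. This requires no independence between $S_d$ and $S_e$. The Schur test gives $\|\Pi_dG\Pi_e\|\le\eta$. Substitute this into (20) and (19), and let $\eta\downarrow0$. ∎

**Corollary 1 (optimal gap and optimal rate).** *Let $m=2$ and assume (2) and (3).*

*(i) For every sequence of pairs of diversities,*
$$
\min_{\lambda\in[0,1]}\varrho(\lambda)\ge1-\sqrt{\frac{1-\bar\tau}{2}}-o_P(1).
$$

*(ii) If $\|x_0\|^2=n$, there are unitary diversities for which, in probability,*
$$
\sigma_2^2\to\frac{1+\bar\tau}{2},\qquad \min_{\lambda\in[0,1]}\varrho(\lambda)\to1-\sqrt{\frac{1-\bar\tau}{2}}.
$$
*For $x_0=\sqrt n\,e_0$, one may use the phase masks (18).*

*(iii) If $x_0=0$, every pair satisfies $1-\min_\lambda\varrho(\lambda)=O_P(n^{-1/3})$. For AP and DR, $1-\varrho=O_P(n^{-2/3})$.*

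*Proof.* Parts (i) and (iii) combine Proposition 1 with Theorems 2 and 1, respectively. For (ii), multiply the masks (18) on the right by a unitary matrix taking $x_0$ to $\sqrt n\,e_0$. Theorems 2 and 3 then match when $\tau<\infty$. When $\tau=\infty$, use $\sigma_2\le1$ in place of Theorem 3. ∎

**Remark 2 (the sinusoidal term matters).** Without this term, (18) with $m=2$ is quarter-wave phase contrast. It is equivalent to the two-basis measurement of [14] with equal outcome probabilities at $x_0$.

This pair loses its gap already for $1/\sqrt2<\tau<1$. In the coordinates of Section 2.3, after removing constant phases,
$$
\hat x=\mathbf 1+\varepsilon g,\qquad U=I+(\mathrm j-1)\mathbf 1\mathbf 1^T/n.
$$
With probability tending to one, two pixels have $\varepsilon g_k$ within $o(1)$ of $-(1+\mathrm j)/2$. At these pixels $(U\hat x)_k=-\hat x_k+o_P(1)$. Two columns of $\operatorname{Im}V$ therefore tend to zero, and so does $\omega$.

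### 5.2 A uniformly illuminated pupil

For $x_0=\mathbf 1$, the optimal diversities of Corollary 1 are not diagonal. The next result shows that, on suitable grids, phase masks still give a gap independent of $n$ when $\tau$ is small. The construction follows the idea of pairwise probing [8].

**Proposition 2 (uniform pupil).** *Let the grid be $\mathbb Z_p^2$, where $p\to\infty$ through primes congruent to $\pm3$ modulo $8$. Let $x_0=\mathbf 1$ and assume (2) and (3) with $0<\tau\le1$. There are two phase masks such that, with probability tending to one,*
$$
\sigma_2^2\le\tfrac12+C\sqrt\tau,
$$
*where $C$ is an absolute constant.*

*Proof.* Identify the grid with the field $\mathbb F_{p^2}$ and label frequencies through the trace pairing. Let $\xi$ be a multiplicative character of order eight, and extend all its powers by zero at the origin. Since $p^2\equiv9\pmod{16}$, the character $\xi$ is odd.

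By the evaluation of Gauss sums [16, Chapter 5], $F\xi^a=\Gamma_a\bar\xi^a$ with $|\Gamma_a|=1$ for $1\le a\le7$. Also, $|F\xi^0(l)|\le1$ for $l\ne0$. Put
$$
\psi_1=\xi^4,\qquad \psi_2=\operatorname{Re}\big(e^{\mathrm j\pi/8}\xi/\Gamma_1\big),\qquad \phi_d=\sqrt\tau\,\psi_d.
$$
The function $\psi_1$ is real and even, and $\psi_2$ is real and odd. For $l\ne0$,
$$
F\psi_1(l)=\pm1,\qquad F\psi_2(l)=\mathrm j\operatorname{Im}\big(e^{\mathrm j\pi/8}\bar\xi(l)\big).
$$
The second quantity has modulus at least $\sin(\pi/8)$.

The remainder $e^{\mathrm j\phi_d}-1-\mathrm j\phi_d$ is a linear combination of $\xi^0,\dots,\xi^7$ with coefficients of modulus at most $\tau/2$. Moreover, $\varepsilon\max_{d,l}|(U_dg)_l|\le2\tau$ with probability tending to one. On this event,
$$
(U_d\hat x)_l=\mathrm j\sqrt\tau\,F\psi_d(l)+O(\tau)\quad(l\ne0),\qquad (U_d\hat x)_0=\sqrt n\,(1+O(\tau)).
$$
Up to errors $O(\sqrt\tau)$, we therefore have $Y_{1,l}^2=-1$ and $Y_{2,l}^2=1$ for $l\ne0$, and $Y_{d,0}^2=1$.

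Since $\|U_d-F\|\le\sqrt\tau$, every unit vector $h$ satisfies
$$
\sum_i(Lh)_i^2=(Fh)_0^2+O(\sqrt\tau).
$$
Apply (1) on the hyperplane $\operatorname{Im}(Fh)_0=0$. ∎

**Remark 3 (what is and is not sharp).** For two images, the value $(1+\bar\tau)/2$ is exact for unitary diversities and every nominal field of norm $\sqrt n$. It is also exact for phase masks and a point source. For phase masks and a uniform pupil, Theorem 2 and Proposition 2 identify the scale $\varepsilon\asymp(\ln n)^{-1/2}$ at which the gap is lost, but not the exact dependence on $\tau$.

The loss of the gap at $\tau=1$ is specific to two images. For a point source and three images, Theorem 3 gives $\sigma_2^2\le5/6+o_P(1)$ for every finite $\tau$. We do not claim that this theorem is optimal for $m\ge3$, or that the exponent $2/3$ in Theorem 1 is optimal.
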